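# How large must a private batch be? Instant run-off reporting under the uniform prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study instant run-off elections in which each batch of ballots is reported once and the winner must be recoverable from the reports. We assume the uniform prior on complete rankings of $m$ candidates, and allow any reporting channel, randomised or not.

Suppose that a report may at most double the chance of guessing a voter's ranking, and that the winner must be recovered with error probability at most $2^{-\ell}$ however many batches there are. We show that the least possible batch size is $(m/\ell)^{(2+o(1))\ell}$ when $\log m\ll\ell\ll m$. For error probability $1/m$ it is $m^{\Theta(\log m)}$. This is far below the factorial size needed for publishing tallies of full rankings, but no channel can make it polynomial.

## 1. Introduction

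An election should keep each ballot secret and still let the public check the outcome. A common way to support checking is for every polling place to publish a report, from which anyone can recompute the winner. Voters are then hidden only among the other members of their batch.

McIver, Rabehaja, Wen and Morgan [14] measured the resulting loss of privacy using quantitative information flow, and asked how small a batch can safely be. For first-past-the-post with $m$ candidates and a uniform prior, their analysis is reassuring. Batch tallies determine the winner, and they leak little once the batch size is well above $m\log m$.

For instant run-off they considered two channels. The first, $F$, reports first preferences, which do not determine the winner. The second, $P$, reports the tally of every ranking. It determines the winner, but it multiplies the chance of guessing a ranking in a batch of $n$ voters by at least $m!/n$.

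How much better can a report be?

The difficulty is that a polling place does not know which candidates will survive to each round. Exact recovery of the winner in all elections requires its tallies for every subset of candidates [5]. That leaves open what happens when the report may be noisy, a small probability of error is tolerated, and only typical elections matter.

We answer this question under the uniform prior of [14]. Our contributions are as follows.

1. We construct a channel with leakage close to 1 that recovers the whole elimination order with error $1/m$, using batches of size $m^{O(\log m)}$ (Section 5.1).
2. We prove a lower bound for every channel, even if only the winner is wanted (Section 5.2). With batches of polynomial size, and a sufficiently large polynomial number of them, error $1/m$ forces leakage $m^{\Omega(\log m)}$.
3. For channels that must work for any number of batches, we determine the logarithm of the least batch size up to a constant factor, for all errors between $2^{-m}$ and $1/m$. For error $2^{-\ell}$ with $\log m\ll\ell\ll m$ we also find the leading constant (Section 5.3).

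## 2. Related work

We use the gain-function leakage of Alvim et al. [2], with the privacy questions of [14]. Bernhard et al. [4] give entropy-based measures of vote privacy. Liu et al. [13] analyse the noiseless privacy of histograms and winners for a fixed number of candidates. Signature attacks on preferential ballots have motivated cryptographic counting schemes [3]. Our reports, in contrast, are published in the clear.

Summaries from which a winner can be computed are the subject of compilation complexity [5,6,16]. Chevaleyre et al. [5] characterise the exact summaries for instant run-off. Their argument uses specially chosen additional ballots, and it concerns storage rather than leakage.

The closest privacy result we know is due to Hillebrand et al. [11]. For non-interactive local differential privacy with $N$ voters, they bound the margin needed to recover the instant run-off winner. Up to logarithmic factors it lies between $\min\{N/m,\,2^{\Omega(\sqrt m)}\sqrt N\}$ and $m^{3/2}2^{m/2}\sqrt N$. Their lower bound uses constructed profiles and failure probability $O(m^{-m/2}N^{-2})$. Our model is different. A report may depend arbitrarily on a whole batch, both privacy and correctness are required only on average, and the error may be as large as $1/m$.

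Several of our tools have precedents. Low-degree approximation is an established method for releasing conjunctions privately [7,10,15], and we add noise by the Gaussian mechanism [8]. Spectral lower bounds for private marginals appear in [12], and Lemma C.1 resembles the trace bounds used in information-constrained inference [1]. We also use the orthogonal decomposition of Efron and Stein [9] and a central limit theorem of Zhai [17]. The main new step is to change the *winner* of a random election, by a perturbation that preserves every report and every elimination before a chosen round.

## 3. Review of leakage for ranked ballots

Let $\mathcal C$ be a set of $m\ge2$ candidates and $\mathcal R$ the set of their complete rankings. A *batch* consists of rankings $r_1,\dots,r_n$. Under the uniform prior $\upsilon$ they are independent and uniform. A *reporting channel* $C$ maps a batch to a possibly random observation $Y$, which may be real-valued.

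The gain function $\alpha$ of [14] rewards guessing the ranking of one voter of the adversary's choice. The gain function $\#\alpha$ counts the correct guesses over all voters. Leakage is the ratio of the best expected gains after and before seeing $Y$.

**Definition 3.1.** Put $g_i(r):=m!\,\Pr(r_i=r\mid Y)$. The two leakages are
$$\mathcal L_\alpha[\upsilon,C]=\mathbb E\max_{i,r}g_i(r),\qquad \mathcal L_{\#\alpha}[\upsilon,C]=\frac1n\sum_i\mathbb E\max_r g_i(r).$$

Clearly $1\le\mathcal L_{\#\alpha}\le\mathcal L_\alpha$. We bound the larger from above and the smaller from below, so our results hold for both.

### 3.1. Instant run-off counts

We number rounds backwards. *Round $j$* is the round in which a set $S_j$ of $j$ candidates remains, starting from $S_m=\mathcal C$.

Let $f_{S,c}$ be the indicator that a ballot ranks $c$ highest within $S$. For an election with $N$ ballots and a function $f$ of one ballot, put
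$$X(f):=N^{-1/2}\sum_{i=1}^N\bigl(f(r_i)-\mathbb Ef\bigr).$$
The *score* of $c$ in round $j$ is $X(f_{S_j,c})$. The candidate with the lowest score is eliminated, with ties broken in a fixed order. The last survivor wins.

**Definition 3.2.** A count is *$\lambda$-separated* if in every round any two remaining candidates have scores more than $\lambda$ apart. It is *$(k,\eta)$-close* if in round $k$ the eventual winner's score exceeds the lowest score by at most $\eta$.

## 4. Formalising transparency for batch reports

An election consists of $B$ independent batches, so $N=nB$. Each batch is passed through $C$ with independent randomness, giving reports $Y_1,\dots,Y_B$. A *decoder* is any function of these reports that names a candidate.

**Definition 4.1.** The *error* $\mathrm{err}_B(C)$ is the least probability, over all decoders, of failing to name the winner of the combined election.

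**Definition 4.2.** The *least private batch size* $n^*(m,\delta)$ is the least $n$ for which some channel satisfies $\mathcal L_\alpha[\upsilon,C]\le2$ and $\mathrm{err}_B(C)\le\delta$ for every $B\ge1$.

Our estimates of $n^*$ are unchanged if 2 is replaced by any other constant greater than 1.

## 5. Bounds for instant run-off elections

### 5.1. A channel for quasi-polynomial batches

Write $\binom m{\le d}:=\sum_{i\le d}\binom mi$.

**Theorem 5.1.** *There is an absolute constant $A$ with the following property. Let $1\le\ell\le m$, $0<\varepsilon\le1$ and $d=\min\{m,\lceil2\ell+10\log_2(2m)\rceil\}$. If*
$$n\ge\varepsilon^{-2}(m2^\ell)^A\binom m{\le d},$$
*then there is a channel $C$ with $\mathcal L_\alpha[\upsilon,C]\le1+\varepsilon$ whose reports, for every $B$, determine the entire elimination order with probability at least $1-2^{-\ell}$.*

**Proof.** In Appendix B. □

The channel uses statistics of the form "how many ballots put $c$ in position $j$ and above every member of $T$?", for $|T|\le d$. These predict every tally, however many candidates remain, with residual variance at most $2^{-d}$ per ballot.

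### 5.2. A lower bound for every channel

**Theorem 5.2.** *For each $0<\beta\le1$ there is a constant $A$ with the following property. Let $m\ge A$, let $d$ be an integer with $A\ln\ln m\le d\le m/A$, and let $B\ge(m2^d)^A$. For every $n$, every channel with $\mathrm{err}_B(C)\le2^{-(1+\beta)d/2}$ satisfies*
$$\mathcal L_{\#\alpha}[\upsilon,C]\ \ge\ 1+\frac1{n\,m^A}\Bigl(\frac m{Ad}\Bigr)^d .$$

**Proof.** In Appendix C. □

Informally, the eventual winner is sometimes nearly eliminated when $\Theta(d)$ candidates remain. For each such situation we construct a direction in which to perturb the ballots. It leaves earlier rounds alone and lowers the winner's score in that round.

Most pairs of these directions are orthogonal, so a channel with little leakage says almost nothing about most of them. We then move the election along such a direction by replacing some batches with other batches that have the same reports. The winner changes, but the decoder's answer does not.

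Taking $\beta=1$ and $d=\lfloor\log_2m\rfloor$ gives the second contribution stated in Section 1. Some condition on $B$ is necessary, since a single batch can announce its winner with no error and leakage at most $m$.

### 5.3. The least private batch size

**Theorem 5.3.** *As $m\to\infty$, uniformly for $\log_2m\le\ell\le m$,*
$$\ln n^*(m,2^{-\ell})=\Theta\bigl(\ell\ln(2m/\ell)\bigr).$$
*If moreover $\ell/\ln m\to\infty$ and $\ell/m\to0$, then*
$$n^*(m,2^{-\ell})=(m/\ell)^{(2+o(1))\ell}.$$

**Proof.** Theorem 5.1 gives $\ln n^*\le O(\ell)+d\ln(em/d)$, where $\ell\le d\le2\ell+O(\ln m)$. This yields both upper bounds.

Theorem 5.2 gives $\ln n^*\ge d\ln(m/(Ad))-A\ln m$ for each admissible $d\le2\ell/(1+\beta)$. For the first claim take $\beta=1$ and $d=\lfloor\ell/(2A)\rfloor$. The term $A\ln m$ is negligible, because $\ell\ln(2m/\ell)=\Omega(\ln^2m)$ throughout the range. For the second claim take $d=\lfloor2\ell/(1+\beta)\rfloor$, let $m\to\infty$, and then let $\beta\to0$. □

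## 6. Discussion and conclusions

The channel $P$ of [14] needs $n\ge m!/2$ to have leakage at most 2. Theorem 5.3 shows how far this can be improved: to $2^{\Theta(m)}$ at error $2^{-m}$, and to $m^{\Theta(\log m)}$ at error $1/m$. Merging polling places into batches of polynomial size therefore suffices for first-past-the-post, but not for instant run-off with many batches at these error levels.

The results are asymptotic, and their constants are not suitable for choosing actual batch sizes. They rely on the uniform prior, under which elections are close. The lower bound does not cover cryptographic aggregation, or counts in which polling places report again after each elimination.

Two cases remain open. For constant error we have the upper bound $m^{O(\log m)}$ but no matching lower bound. We also do not know whether Theorem 5.2 extends to a bounded number $B\ge2$ of batches.

## Detailed proofs

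We generate each ballot by drawing $U$ uniformly from $[0,1]^{\mathcal C}$ and ranking the candidates by decreasing $U_c$. Channels see only the rankings. Inner products and norms are those of $L^2([0,1]^{\mathcal C})$, and $X(f)$ is defined for functions of $U$ as before. We write $I_{xy}$ for the indicator of $U_x>U_y$.

## Appendix A. Margins in a random count

Let $\xi_{j,c}$, for $2\le j\le m$ and $c\in\mathcal C$, be independent centred Gaussians. Their variance is $1/m$ when $j=m$ and $1/(j(j+1))$ otherwise. Then $x_j(c):=\sum_{i\ge j}\xi_{i,c}$ has variance $1/j$. In round $j$, the *Gaussian count* eliminates the remaining candidate with the least score $x_j(c)$.

We use the following result [17, Theorem 1.1]. A sum of $M$ independent, identically distributed, centred vectors in $\mathbb R^j$, each of norm at most 1, can be coupled to a centred Gaussian of the same covariance with root mean square distance at most $5\sqrt j(1+\ln M)$.

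**Lemma A.1.** *There is an absolute constant $A_1$ such that, if $0<\lambda\le1$ and $N\ge(m/\lambda)^{A_1}$, the real and Gaussian counts can be coupled so that the following hold with probability at least $1-m^4\lambda$. The elimination orders agree, corresponding differences of scores agree to within $\lambda$ in each round, and the real count is $\lambda$-separated.*

**Proof.** Let $M_j$ be the number of ballots distributed just before round $j$, so that $M_m=N$. Put $\bar M_m=N$, and $\bar M_j=N/(j+1)$ for $j<m$. Hoeffding's inequality and a union bound give $\mathbb E\max_{S,c}X(f_{S,c})^2=O(m)$. Hence
$$\mathbb E\Bigl(\sqrt{M_j}-\sqrt{\bar M_j}\Bigr)^2\le\mathbb E(M_j-\bar M_j)^2/\bar M_j=O(m^2).\tag{1}$$

Reveal each ballot only down to the candidate who currently holds it. The unrevealed parts remain independent and uniformly ordered. Given the past, the $M_j$ ballots therefore go independently and uniformly to members of $S_j$.

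Using [17], couple their centred count vector to $\sqrt{M_j/j}\,(\zeta_c-\bar\zeta)_{c\in S_j}$. Here $\zeta$ is, given the past, a standard Gaussian vector indexed by $\mathcal C$, and $\bar\zeta$ is its average over $S_j$. Set $\xi_{j,c}=\sqrt{\bar M_j/(jN)}\,\zeta_c$. These variables have the required joint law.

Consider the largest discrepancy between a real difference of scores and the corresponding $x_j(c)-x_j(c')$. Summing the coupling errors and (1) over the rounds shows that its mean is $O(m^2\ln N/\sqrt N)$. For large $A_1$ it therefore exceeds $\lambda$ with probability at most $\lambda$.

Each $x_j(c)-x_j(c')$ has variance $2/j$. By a union bound, all of them exceed $2\lambda$ in absolute value except with probability $m^{7/2}\lambda$. Outside these two exceptional events the real count is $\lambda$-separated, and the orders agree by induction on the rounds. Finally, $1+m^{7/2}\le m^4$. □

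**Lemma A.2.** *For each $q>1$ there is a constant $A_2$ with the following property. If $h$ is an integer with $A_2\le h\le m/3$, and $0<\eta\le1$, then for some $k$ with $h<k<3h$ the Gaussian count is $(k,\eta)$-close with probability at least $h^{-A_2}\eta^q$.*

**Proof.** We first bound the spread of the scores. Let $R_j=\max_{c\in S_j}|x_j(c)|$. If $2j\le m$, then
$$R_j\le R_{2j}+\max_{c\in S_{2j}}|x_j(c)-x_{2j}(c)|.$$
These increments are independent of $S_{2j}$, so the last term has mean at most $\sqrt{2\ln(4j)/j}$. If $2j>m$, the same quantity bounds $\mathbb ER_j$ directly. Summing over $j,2j,4j,\dots$ gives $\mathbb ER_j=O(\sqrt{\ln j/j})$.

Thus for some $\rho=O(\sqrt{\ln h/h})$, with probability at least $1/2$ all scores in round $2h$ are within $\rho$ of one another. By taking $A_2$ large we may assume $\rho\le1$.

Next we perturb the count. Put $\phi_j=\max\{0,1-|j-2h|/h\}$. Choose $c$ uniformly from $S_{3h}$ and $s$ uniformly from $[-\rho,\rho]$, and replace each $x_j(c)$ by $x_j(c)-s\phi_j$.

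With probability at least $1/(6h)$, the spread bound holds and $c$ is the original winner. In that case
$$s^*:=\min_{h<j<3h}\frac{x_j(c)-\min_{y\in S_j}x_j(y)}{\phi_j}\in[0,\rho].$$
If $s^*-\min(\eta,\rho)<s<s^*$, the perturbed count has the original elimination order and is $(j,\eta)$-close at the minimising $j$.

Let $E$ be the event that a count is $(j,\eta)$-close for some $h<j<3h$. We have shown that the perturbed count satisfies $E$ with probability at least $\eta/(12h)$.

Now condition on $c$, $s$ and the variables $\xi_{j,\cdot}$ with $j\ge3h$. The perturbation shifts $2h$ independent Gaussians, each of variance at least $1/(9h^2)$, by at most $\rho/h$. Its likelihood ratio therefore has $L^{q'}$ norm at most $\exp(9(q'-1)h\rho^2)=h^{O_q(1)}$, where $1/q+1/q'=1$. Hölder's inequality gives
$$\eta/(12h)\le h^{O_q(1)}\Pr(E)^{1/q}$$
for the unperturbed count. Choose the most likely of the fewer than $2h$ rounds. □

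## Appendix B. Proof of Theorem 5.1

Consider the indicators that $c$ is in position $j$ and above every member of $T$, for all $c$, $j$ and $T\subseteq\mathcal C\setminus\{c\}$ with $|T|\le d$. Their span contains the constants. Let $V$ be its mean-zero subspace and $\Pi$ the orthogonal projection onto $V$. Then $\nu:=\dim V\le m^2\binom m{\le d}$.

**Lemma B.1.** *For $f=f_{S,c}$, the residual $f^\perp:=f-\mathbb Ef-\Pi f$ satisfies $\|f^\perp\|^2\le2^{-d}$. It vanishes if $d=m$.*

**Proof.** Expanding $f=\prod_{y\in S\setminus\{c\}}I_{cy}$ gives $f=\sum_{T\subseteq S\setminus\{c\}}f_T$, where
$$f_T=U_c^{|S|-1-|T|}\prod_{y\in T}(I_{cy}-U_c).$$
Given $U_c=u$, the $I_{cy}$ are independent with mean $u$. So the $f_T$ are orthogonal, and
$$\sum_T2^{|T|}\|f_T\|^2=\int_0^1\bigl(u^2+2u(1-u)\bigr)^{|S|-1}du\le1.$$
Dropping the terms with $|T|>d$ thus costs at most $2^{-d}$ in squared norm, and nothing if $d=m$.

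Taking the conditional expectation of the truncated sum given the ranking cannot increase this error. The conditional moments of $U_c$ depend only on the position of $c$, so the result lies in the span of our indicators. □

### The channel

Put $\lambda=2^{-\ell-1}m^{-4}$ and $\sigma=\lambda/(12m)$. Our choice of $d$ gives $\|f^\perp\|\le\sigma$.

Let $\psi:\mathcal R\to\mathbb R^\nu$ list an orthonormal basis of $V$. The quantity $|\psi(r)|^2$ does not depend on the basis, and $V$ is invariant under renaming candidates. Hence $|\psi(r)|^2=\nu$ for every $r$. The channel publishes
$$Y=\sum_{i=1}^n\psi(r_i)+\zeta,\qquad\zeta\sim\mathcal N(0,\sigma^2n\,\mathrm{Id}).$$
For large $A$, the hypothesis on $n$ ensures that $n\ge(m/\lambda)^{A_1}$ and that $\mu:=\sqrt{\nu/(\sigma^2n)}\le\varepsilon/(4m)$.

### Bounding the leakage

An adversary who also knows every ranking except $r_i$ observes $y=\psi(r_i)+\zeta$. The resulting posterior probability of $r$, multiplied by $m!$, is
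$$\frac{\exp(\psi(r)\cdot y/(\sigma^2n))}{\frac1{m!}\sum_{r'}\exp(\psi(r')\cdot y/(\sigma^2n))}\ \le\ W:=\exp\Bigl(\mu^2+\max_{r'}\frac{\psi(r')\cdot\zeta}{\sigma^2n}\Bigr).$$
Here the denominator is at least 1 by Jensen's inequality, since $\psi$ has mean zero. Averaging over the other rankings gives $g_i(r)\le\mathbb E[W\mid Y]$ for all $i$ and $r$.

Each term in the maximum is a centred Gaussian of variance $\mu^2$. So for every $t\ge1$,
$$\mathcal L_\alpha[\upsilon,C]\le\mathbb EW\le e^{\mu^2}\bigl(m!\,e^{t^2\mu^2/2}\bigr)^{1/t}.$$
Take $t=m/\mu$ and use $\ln m!\le m^2/2$. The bound becomes $e^{\mu^2+m\mu}\le e^{\varepsilon/2}\le1+\varepsilon$.

### Recovering the count

Fix $f=f_{S,c}$ and write $\Pi f=a\cdot\psi$, where $|a|\le1$. Estimate $X(f)$ by $N^{-1/2}\sum_ba\cdot Y_b$. The error is a centred Gaussian of variance at most $\sigma^2$, minus $X(f^\perp)$.

The variable $X(f^\perp)$ has variance at most $\sigma^2$, and its summands are bounded by $(1+\sqrt\nu)/\sqrt N\le\sigma$. By Bernstein's inequality and the Gaussian tail bound, each of the two errors exceeds $3m\sigma$ in absolute value with probability at most $2e^{-3m}$.

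All the estimates are therefore within $6m\sigma=\lambda/2$ of the true scores, except with probability $4m2^me^{-3m}\le2^{-\ell-1}$. By Lemma A.1 the count is $\lambda$-separated, except with probability $2^{-\ell-1}$. When both properties hold, the estimates give the true elimination order. □

## Appendix C. Proof of Theorem 5.2

For batch $b$ put $X_b(f)=n^{-1/2}\sum_{i\in b}(f(U^{(i)})-\mathbb Ef)$, so that $X(f)=B^{-1/2}\sum_bX_b(f)$. The variance of $X_b(f)$ explained by the report is
$$K(f):=\mathbb E\bigl(\mathbb E[X_b(f)\mid Y_b]^2\bigr)\le\|f\|^2.$$

**Lemma C.1.** *Let $(v_\tau)$ be a finite family such that $\operatorname{avg}_\tau\langle g,v_\tau\rangle^2\le\Delta\|g\|^2$ for all $g\in L^2$. Then*
$$\operatorname{avg}_\tau K(v_\tau)\le\Delta\,n\,(\mathcal L_{\#\alpha}[\upsilon,C]-1).$$

**Proof.** Regarded as a function of $U$, $g_i$ is the posterior density of $U^{(i)}$. With $\bar g=\frac1n\sum_i(g_i-1)$, we have $\mathbb E[X_b(f)\mid Y_b]=\sqrt n\langle\bar g,f\rangle$. The average in question is therefore at most $\Delta n\,\mathbb E\|\bar g\|^2$. Now use convexity and
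$$\|g_i-1\|^2=\|g_i\|^2-1\le\max_rg_i(r)-1.\qquad\square$$

### Directions that spare the earlier rounds

Let $d+3\le k<m$. Let $\mathcal T$ be the set of tuples $\tau=(D,a,a',c,c')$, where $D$ is a set of $k-3$ candidates and $a,a',c,c'$ are distinct candidates outside $D$. The *support* of $\tau$ consists of these $k+1$ candidates. Put $S(\tau)=D\cup\{a,c,c'\}$, and define
$$H_x=\sum_{T\subseteq D,\ |T|=d}U_x^{k-3-d}\prod_{y\in T}(I_{xy}-U_x)\qquad(x=c,c'),$$
$$w_\tau=I_{cc'}(I_{ca}-I_{ca'})H_c-I_{c'c}(I_{c'a}-I_{c'a'})H_{c'},\qquad v_\tau=w_\tau/\|w_\tau\|.$$

**Lemma C.2.** *Write $S=S(\tau)$. There is a number*
$$\gamma\ge\frac1{4k}\Bigl(\frac12-\frac d{2(k-2)}\Bigr)^{d/2}$$
*for which the following hold.*

1. *$\mathbb Ev_\tau=0$, and $\langle v_\tau,f_{S',x}\rangle=0$ whenever $S'\supseteq S\cup\{a'\}$ and $x\in S'$.*
2. *$\langle v_\tau,f_{S,x}\rangle$ equals $\gamma$ for $x=c$, equals $-\gamma$ for $x=c'$, and is zero for all other $x\in S$.*
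3. *$\|v_\tau\|_\infty\le2^k/\gamma$.*
4. *The family $(v_\tau)$ satisfies the hypothesis of Lemma C.1 with $\Delta=(ek^2/(dm))^d$.*

**Proof.** The function $w_\tau$ changes sign when $U_a,U_{a'}$ are exchanged, and also when $U_c,U_{c'}$ are exchanged. Each $f_{S',x}$ in part 1 is invariant under at least one of these exchanges, which proves part 1. The second exchange also reduces part 2 to the case $x=c$.

Given $U_c=u$, both $H_c^2$ and $H_c\prod_{y\in D}I_{cy}$ have mean $\binom{k-3}du^{2k-6-d}(1-u)^d$. The variables $I_{cc'}$, $(I_{ca}-I_{ca'})I_{ca}$ and $(I_{ca}-I_{ca'})^2$ have means $u$, $u(1-u)$ and $2u(1-u)$ respectively. The two terms of $w_\tau$ have disjoint supports, and the second vanishes where $f_{S,c}=1$.

By conditional independence, $\langle w_\tau,f_{S,c}\rangle=J$ and $\|w_\tau\|^2=4J$, where
$$J=\binom{k-3}d\int_0^1u^{2k-4-d}(1-u)^{d+1}du=\frac{d+1}{(2k-2)(2k-3)}\prod_{i=0}^{d-1}\frac{k-3-i}{2k-4-i}.$$
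Each factor in the product is at least $(k-2-d)/(2k-4)$, so $\gamma:=\sqrt J/2$ satisfies the stated bound. Part 3 follows from $|w_\tau|\le2^k$ and $\|w_\tau\|=4\gamma$.

For part 4, suppose that the support of $\tau'$ contains fewer than $d$ members of $D$. Then each set $T$ in the definition of $w_\tau$ contains some $y$ outside that support. Integrating over $U_y$ shows that the corresponding term is orthogonal to $v_{\tau'}$. Hence $\langle v_\tau,v_{\tau'}\rangle=0$.

The proportion of nonzero entries in each row of the Gram matrix is thus at most
$$\binom{k-3}d\Bigl(\frac{k+1}m\Bigr)^d\le\Delta.$$
All entries have absolute value at most 1, so the largest eigenvalue is at most $\Delta|\mathcal T|$. This is equivalent to part 4. □

### Moving the ballots while keeping the reports

Write $\mathbf U$ for all the ballots and $\mathbf Y$ for all the reports.

**Lemma C.3.** *Let $B$ exceed a suitable absolute constant, and let $2\le p\le B^{1/4}$. Suppose that $\mathbb Ev=0$, $\|v\|=1$ and $\|v\|_\infty\le B^{1/100}$. Then $(\mathbf U,\mathbf Y)$ can be coupled to ballots $\tilde{\mathbf U}$, with statistics $\tilde X$, so that the following hold.*

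1. *For each $f$ with $|f|\le1$, except with probability $\exp(-B^{1/20})$,*
$$\bigl|\tilde X(f)-X(f)+p^{-1/2}\langle v,f\rangle\bigr|\le\sqrt{K(v)}+2B^{-1/10}.$$
2. *For every event $F$,*
$$\Pr\bigl((\tilde{\mathbf U},\mathbf Y)\in F\bigr)\le e^2\Pr\bigl((\mathbf U,\mathbf Y)\in F\bigr)^{1-1/p}.$$

**Proof.** For each $b$, draw a *twin* batch from the posterior given $Y_b$, conditionally independently of everything else. Exchanging a batch with its twin preserves the joint law of batch, twin and report.

Let $Z_b(f)$ be $X_b(f)$ minus the same statistic of the twin. Conditional independence and the Cauchy–Schwarz inequality give
$$\bigl|\tfrac12\mathbb E\,Z_b(v)Z_b(f)-\langle v,f\rangle\bigr|\le\sqrt{K(v)K(f)}\le\sqrt{K(v)},\tag{2}$$
and also $\mathbb EZ_b(v)^2=2-2K(v)\le2$.

Let $t_b$ and $z_b$ be $Z_b(v)$ and $Z_b(f)$ clipped to $[-R,R]$, where $R=B^{1/20}$. Hoeffding's inequality, applied to the batch and to its twin, gives $\Pr(|Z_b(g)|>z\|g\|_\infty)\le4e^{-z^2/8}$ for every bounded $g$. Each clipping therefore occurs with probability at most $4\exp(-B^{0.08}/8)$. By the same tail bound,
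$$|\mathbb E\,t_bz_b-\mathbb E\,Z_b(v)Z_b(f)|\le1/B\tag{3}$$
for large $B$.

Put $\theta=(pB)^{-1/2}$. Independently for each $b$, exchange the batch with its twin with probability $\theta t_b^+$, where $t^+=\max(t,0)$. Let $\chi_b$ indicate an exchange, and let $\tilde{\mathbf U}$ be the resulting ballots. This construction does not depend on $f$.

Unless some $Z_b(f)$ is clipped,
$$X(f)-\tilde X(f)=B^{-1/2}\sum_b\chi_bz_b.$$
The pairs $(t_b,z_b)$ and $(-t_b,-z_b)$ have the same law, so $\mathbb E\chi_bz_b=\frac\theta2\mathbb E\,t_bz_b$. The summands $\chi_bz_b$ are independent and bounded by $R$, with total variance at most $B\theta R^3\le B^{0.65}$. By Bernstein's inequality their sum is within $B^{0.4}$ of its mean, except with probability $2\exp(-B^{0.15}/4)$. Together with (2) and (3), this proves part 1.

After the exchanges, the triple of batch, twin and report has density
$$(1-\theta t_b^+)+\theta(-t_b)^+=1-\theta t_b$$
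with respect to its original law. Let $\Lambda=\prod_b(1-\theta t_b)$. Since $\mathbb Et_b=0$, $\mathbb Et_b^2\le2$ and $p\theta R\le1$,
$$\mathbb E\Lambda^p\le\bigl(\mathbb Ee^{-p\theta t_1}\bigr)^B\le(1+2p^2\theta^2)^B\le e^{2p}.$$
Hölder's inequality now gives part 2. □

### Completing the proof

Choose $q>1$ and an integer $M\ge4$, depending only on $\beta$, such that
$$(1/2-1/M)^{q^2}>2^{-(1+\beta)}.\tag{4}$$
Implied constants below depend only on $\beta$. With $A_2$ from Lemma A.2, set
$$h=Md,\quad p=3h\ln m,\quad\eta=\frac{(1/2-1/M)^{d/2}}{48h\sqrt p},\quad\pi_0=h^{-A_2}\eta^q,\quad\lambda=\frac{\pi_0}{8m^4}.$$
For large $A$ we have $A_2\le h\le m/3$. Let $k$ be the round supplied by Lemma A.2, and use it to define $\mathcal T$. Then
$$\gamma p^{-1/2}\ge4\eta,\qquad\lambda\le\eta,\qquad|\mathcal T|\le m^{k+1}\le e^p.$$

The quantities $p$, $1/\lambda$ and $\|v_\tau\|_\infty$ are all at most $(m2^d)^{O(1)}$. Since $N\ge B\ge(m2^d)^A$, we can choose $A$ so large that Lemmas A.1 and C.3 apply, that $1-1/p\ge1/q$, and that
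$$2B^{-1/10}\le\lambda/4,\qquad|\mathcal T|\,m2^m\exp(-B^{1/20})\le\pi_0/16.\tag{5}$$

Fix a decoder with error $\delta\le2^{-(1+\beta)d/2}$. We have
$$k^{-2}\bigl(\pi_0/(4e^3)\bigr)^q\ge(1/2-1/M)^{q^2d/2}(d\ln m)^{-O(1)}.$$
By (4) and $d\ge A\ln\ln m$, it follows for large $A$ that
$$k^2\delta<\bigl(\pi_0/(4e^3)\bigr)^q.\tag{6}$$
In particular $k^2\delta\le1$ and $k\delta\le\pi_0/8$.

Suppose, for a contradiction, that
$$\Delta\,n\,(\mathcal L_{\#\alpha}[\upsilon,C]-1)\le\lambda^2/32.\tag{7}$$
Call $\tau$ *hidden* if $\sqrt{K(v_\tau)}\le\lambda/4$. By Lemmas C.1 and C.2 and Markov's inequality, at least half of the tuples are hidden.

For each $\tau$ we define two events. Both require that $S_k=S(\tau)$ and that $a'$ is eliminated in round $k+1$. Their further requirements are these.

- $E_\tau$: the count is $\lambda$-separated and $(k,2\eta)$-close, $c'$ is eliminated in round $k$, and $c$ wins.
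- $F_\tau$: $c$ is eliminated in round $k$, yet the decoder names $c$.

By Lemmas A.1 and A.2, the count is $\lambda$-separated and $(k,2\eta)$-close with probability at least $7\pi_0/8$. Each such outcome lies in exactly $k-2$ of the events $E_\tau$, one for each choice of $a$. Separated counts involve no ties, so by symmetry all the $E_\tau$ are equally likely. Therefore
$$\sum_{\tau\text{ hidden}}\Pr(E_\tau\text{ and the decoder is correct})\ge\frac{7\pi_0}{16}-k\delta\ge\frac{5\pi_0}{16}.\tag{8}$$
An outcome lies in at most $k^2$ of the events $F_\tau$, since only $a$ and $c'$ are free. It lies in none unless the decoder errs. Hence
$$\sum_\tau\Pr(F_\tau)\le k^2\delta.\tag{9}$$

For each hidden $\tau$, apply Lemma C.3 with $v=v_\tau$ to obtain ballots $\tilde{\mathbf U}_\tau$. Except with probability $m2^m\exp(-B^{1/20})$, every $X(f_{S,x})$ moves by $-p^{-1/2}\langle v_\tau,f_{S,x}\rangle$, up to an error of $\lambda/2$. Suppose that this happens, that $E_\tau$ holds and that the decoder is correct.

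By Lemma C.2(1), the scores in rounds $m,\dots,k+1$ move by at most $\lambda/2$. The original count is $\lambda$-separated, so those eliminations are unchanged.

Let $x_{\min}$ be the original lowest score in round $k$. By Lemma C.2(2), the new score of $c$ is at most $x_{\min}+2\eta-4\eta+\lambda/2$, while every other new score is at least $x_{\min}-\lambda/2$. As $\lambda\le\eta$, candidate $c$ is now eliminated. The reports are unchanged, so the decoder still names $c$. Thus $(\tilde{\mathbf U}_\tau,\mathbf Y)\in F_\tau$.

We conclude that
$$\begin{array}{rll}
\pi_0/4&\le\ \sum_{\tau\text{ hidden}}\Pr\bigl((\tilde{\mathbf U}_\tau,\mathbf Y)\in F_\tau\bigr)&\quad\text{by (5) and (8)}\\[2pt]
&\le\ e^2\sum_\tau\Pr(F_\tau)^{1-1/p}&\quad\text{by Lemma C.3(2)}\\[2pt]
&\le\ e^2|\mathcal T|^{1/p}(k^2\delta)^{1-1/p}&\quad\text{by concavity and (9)}\\[2pt]
&\le\ e^3(k^2\delta)^{1/q}.&
\end{array}$$
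This contradicts (6), so (7) is false. Since $k<3Md$,
$$n\,(\mathcal L_{\#\alpha}[\upsilon,C]-1)>\frac{\lambda^2}{32\Delta}\ge(m2^d)^{-O(1)}\Bigl(\frac m{9eM^2d}\Bigr)^d\ge m^{-A}\Bigl(\frac m{Ad}\Bigr)^d$$
for large $A$. □

## References

[1] Acharya J, Canonne CL, Tyagi H. Inference under information constraints I: lower bounds from chi-square contraction. IEEE Trans Inf Theory 2020.

[2] Alvim MS, Chatzikokolakis K, Palamidessi C, Smith G. Measuring information leakage using generalized gain functions. CSF 2012.

[3] Benaloh J, Moran T, Naish L, Ramchen K, Teague V. Shuffle-sum: coercion-resistant verifiable tallying for STV voting. IEEE Trans Inf Forensics Secur 2009;4(4):685–98.

[4] Bernhard D, Cortier V, Pereira O, Warinschi B. Measuring vote privacy, revisited. CCS 2012.

[5] Chevaleyre Y, Lang J, Maudet N, Ravilly-Abadie G. Compiling the votes of a subelectorate. IJCAI 2009.

[6] Chevaleyre Y, Lang J, Maudet N. Voting compilation revisited. KR 2026.

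[7] Cheraghchi M, Klivans A, Kothari P, Lee HK. Submodular functions are noise stable. SODA 2012.

[8] Dwork C, Kenthapadi K, McSherry F, Mironov I, Naor M. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT 2006.

[9] Efron B, Stein C. The jackknife estimate of variance. Ann Statist 1981;9(3):586–96.

[10] Gupta A, Hardt M, Roth A, Ullman J. Privately releasing conjunctions and the statistical query barrier. STOC 2011. arXiv:1011.1296.

[11] Hillebrand Q, Manurangsi P, Suppakitpaisarn V, Vajanopath P. Decisive margins in differentially private voting. 2026. arXiv:2608.18772.

[12] Kasiviswanathan SP, Rudelson M, Smith A, Ullman J. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. STOC 2010.

[13] Liu A, Lu Y, Xia L, Zikas V. How private are commonly-used voting rules? UAI 2020. arXiv:1805.05750.

[14] McIver A, Rabehaja T, Wen R, Morgan C. Privacy in elections: how small is "small"? J Inf Secur Appl 2017;36:112–26.

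[15] Thaler J, Ullman J, Vadhan S. Faster algorithms for privately releasing marginals. ICALP 2012. arXiv:1205.1758.

[16] Xia L, Conitzer V. Compilation complexity of common voting rules. AAAI 2010.

[17] Zhai A. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. Probab Theory Relat Fields 2018. arXiv:1602.05565.
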